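\documentclass[10pt,conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm, amsmath, amssymb}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Stability Proof for a Linearized Congested Traffic Model
with App-Routing Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Chen, Yu, and Krstic: their
backstepping ramp-metering law exponentially stabilizes, in $H^1$, the
linearized congested Aw-Rascle-Zhang (ARZ) model with a non-local app-routing
condition at the inlet. The routing gain may be any known continuous function,
and the initial state any $H^1$ state that satisfies the inlet condition. We
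correct a sign and a constant factor in the printed equation for one kernel,
and show by example that these corrections are needed. One explicit formula
expresses both traffic states through a single scalar function. In that
variable, the closed loop is one transport equation with exponentially decaying
boundary data. Global existence, uniqueness, and decay are read off from its
solution, with no Lyapunov function and no intermediate target systems. The
decay rate is the freely chosen gain of the controller's dynamic extension.
\end{abstract}

\section{Introduction}

Navigation apps send drivers toward roads that look empty and away from roads
that look full. The inflow to a highway segment then depends on the traffic
along the whole segment, and this feedback can make a steady flow unstable.

A standard macroscopic description of congested traffic is the second-order
model of Aw and Rascle \cite{aw} and Zhang \cite{zhang}. Yu and Krstic
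\cite{yk} stabilized its linearization by ramp metering. Chen, Yu, and Krstic
\cite{cyk} modeled app routing by an integral term at the inlet and designed a
backstepping controller at the outlet. Their main result
\cite[Theorem~2]{cyk} is exponential stability in $H^1$, a norm strong enough
to keep flow and velocity within pointwise limits. The problem is also the
subject of a chapter of \cite{book}. Our comparisons and equation numbers refer
only to the arXiv version of \cite{cyk}.

The argument outlined in \cite{cyk} passes through three successive
transformations. It requires the target dynamics and an $H^1$ norm equivalence
for each one, a Lyapunov function for the last target, and two existence lemmas
for the kernels. We prove the theorem for the same controller, with the two
corrections described in Section~\ref{sec:design}, from one change of variable
written directly in the coefficients of the plant. This change of variable
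turns the plant's differential operator into $\partial_x$, so its $H^1$ bounds
follow from its $L^2$ bounds. The backstepping kernels cancel in a convolution
identity, and we never differentiate a kernel or a backstepping transformation.
Every inversion is a scalar Neumann series.

The underlying idea, describing a hyperbolic state by a time window of one
boundary trace, is not new. It is the controller canonical form of Russell
\cite{russell}, developed through flatness by Woittennek and Rudolph \cite{wr}
and presented alongside backstepping in \cite{gehring}. Closest in spirit is
the predictive design of Strecker and Aamo \cite{sa}, which prescribes the
future trace at the unactuated end and recovers backstepping for linear systems
with a local inlet condition; see also \cite[Section~III-A]{sca}. That argument
rests on sup-norm well-posedness for two auxiliary Cauchy problems. Karafyllis
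and Krstic \cite{kk} convert a single transport equation with non-local terms
into an integral delay equation. For systems, recent reductions to delay
equations or controller forms begin with a backstepping or Volterra
transformation \cite{bab,sgi}. Here no such preliminary step is needed. What we
add is the explicit $H^1$ parametrization of the routing model and the
algebraic identification of the controller of \cite{cyk}. No result of the
cited papers is used in the proof.

\section{Modeling}

\subsection{Linear ARZ model}

The ARZ equations for density $\bar\rho$ and velocity $\bar v$ on $[0,L]$ can
be written as
\begin{align*}
 (\partial_t+\bar v\,\partial_x)(\bar v+p) &= (v_f-\bar v-p)/\tau,\\
 (\partial_t+(\bar v-\gamma p)\partial_x)\bar v &= (v_f-\bar v-p)/\tau,
\end{align*}
where $p=v_f(\bar\rho/\rho_m)^\gamma$ and $v_f,\rho_m,\gamma,\tau>0$. Fix a
congested equilibrium, so that $v^*+p^*=v_f$ and $0<v^*<\gamma p^*$, and put
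$q^*=\rho^*v^*$. For perturbations $(\tilde\rho,\tilde v)$, set
\begin{align*}
 v=\frac{q^*}{\gamma p^*}\tilde v,\qquad
 w=e^{x/(\tau v^*)}\frac{q^*}{\gamma p^*}
   \big(\tilde v+p'(\rho^*)\tilde\rho\big).
\end{align*}
This map is a smooth invertible matrix function of $x$. Hence $H^1$ estimates
for $(v,w)$ are equivalent to those for the linearized physical variables.

We choose the unit of time so that $\gamma p^*-v^*=1$, and write $r$ for $v^*$
in this unit. Thus $r>0$ is the speed ratio $\mu^*$ of \cite{cyk}. With routing
at the inlet and metering at the outlet, the linear model
\cite[(17)--(20), (26)]{cyk} is
\begin{align}
 \partial_t v &= \partial_x v+c(x)w, \qquad
 \partial_t w = -r\,\partial_x w, \label{eq:pde}\\
 w(0,t) &= k_1v(0,t)+\int_0^L a(y)w(y,t)\,dy, \label{eq:in}\\
 v(L,t) &= k_2w(L,t)+U_{\rm ramp}(t). \label{eq:out}
\end{align}
For traffic, $c(x)=-\tau^{-1}e^{-x/(\tau v^*)}$. We allow any
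$a,c\in C([0,L])$, any $k_1\ne0$, and any $k_2\in\R$. The routing gain $a$ is
extended by zero beyond $L$.

\subsection{Admissible solutions}

Write $u=(v,w)$ and
\begin{align*}
 Du=(v'+cw,\,-rw'),
\end{align*}
so that \eqref{eq:pde} reads $\partial_tu=Du$. A \emph{solution} is continuous
in time with values in $H^1$, continuously differentiable with values in $L^2$,
and satisfies \eqref{eq:pde}--\eqref{eq:out} at all times. Its values,
including the initial one, necessarily lie in
\begin{align*}
 X=\Big\{u\in H^1(0,L)^2:\ w(0)=k_1v(0)+\int_0^L aw\,dy\Big\},
\end{align*}
which we equip with the $H^1$ norm.

\section{Feedback law for the linearized system}
\label{sec:design}

Let $(f*h)(x)=\int_0^xf(x-s)h(s)\,ds$ for $x\in[0,L]$, and let $\delta$ be the
formal unit of this commutative and associative product. If $f$ is a bounded
Borel function, its convolution powers satisfy
$|f^{*j}(x)|\le(\sup|f|)^jx^{j-1}/(j-1)!$ by induction. Therefore
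\begin{align}
 (\delta-f)^{-1}=\delta+\sum_{j\ge1}f^{*j}, \label{eq:neumann}
\end{align}
and the series converges uniformly. In particular, convolution with $\delta-f$
is an isomorphism of $L^2(0,L)$, that is, a bounded linear bijection with
bounded inverse.

The controller of \cite{cyk} uses kernels $k,l$ on $0\le y\le x\le L$ and $m$
on $0\le x\le y\le L$, defined by
\begin{equation}\label{eq:kernels}
\begin{aligned}
 \partial_xk+\partial_yk &=0,\qquad k(x,0)=k_1r\,l(x,0),\\
 \partial_xl-r\partial_yl &= r\,l(x,0)a(y)+c(y)k(x,y),\\
 \partial_xm-r\partial_ym &= r\,l(x,0)a(y),\\
 l(x,x) &= m(x,x)-c(x)/(1+r),\\
 m(0,y) &= m(x,L)=0.
\end{aligned}
\end{equation}
As there, the equations are meant in integrated form along characteristics.
A fourth kernel $n$ on $[0,L]$ is defined by
\begin{align}
 n=-a_0+a_0*n,\qquad a_0(x):=r\,a(rx). \label{eq:n}
\end{align}
Put $g=l$ for $y\le x$ and $g=m$ for $y>x$, and let $A(x,y)=a(y+rx)$. The
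feedback \cite[(70)--(73)]{cyk} is
\begin{align}
 U_{\rm ramp}(t)&=\alpha(t)-k_2w(L,t)+\int_0^L(F_vv+F_ww)\,dy\nonumber\\
 &\quad-k_1^{-1}\int_0^LA(L,y)w(y,t)\,dy, \label{eq:U}
\end{align}
with gains
\begin{align*}
 F_v(y)&=k(L,y)+n(L-y)-\int_y^Ln(L-s)k(s,y)\,ds,\\
 F_w(y)&=g(L,y)+\int_0^Ln(L-s)\big(k_1^{-1}A-g\big)(s,y)\,ds.
\end{align*}
Here $\dot\alpha=-k_3\alpha$ with $k_3>0$, and $\alpha(0)$ is the unique number
for which \eqref{eq:out} holds at $t=0$. A dynamic extension of this kind also
appears in \cite{cvkb}.

Equation \eqref{eq:n} corrects \cite[(55), (68)]{cyk}, which in our units read
$n=-\check a-\check a*n$ with $\check a(x)=a(rx)$. A chain-rule factor $r$ is
missing there, and the convolution has the wrong sign. The corrected kernel
produces the target system intended in \cite{cyk}, whereas the printed one can
leave the loop unstable (Remark~\ref{rem:slips}). We have also read the
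misprints in the evident way: (44) has a single $\partial_y$, the $x$ in (70)
and the upper limits $1$ in (71)--(72) are $L$, and no integral in (72) extends
past $L$.

\begin{theorem}\label{thm:main}
Let $a,c\in C([0,L])$, $r>0$, $k_1\neq0$, $k_2\in\R$, and $k_3>0$. Equations
\eqref{eq:kernels}, \eqref{eq:n} have unique bounded Borel solutions. There is
$M>0$ such that, for every $(v_0,w_0)\in X$, the closed loop
\eqref{eq:pde}--\eqref{eq:out}, \eqref{eq:U} has a unique solution on
$[0,\infty)$ with this initial state, and
\begin{align}
 \norm{(v,w)(\cdot,t)}_{H^1}\le Me^{-k_3t}\norm{(v_0,w_0)}_{H^1}.
 \label{eq:decay}
\end{align}
In particular, for any $\varepsilon>0$, if
$\norm{(v_0,w_0)}_{H^1}<M^{-1}\varepsilon$, then
$\norm{(v,w)(\cdot,t)}_{H^1}<\varepsilon$ for all $t\ge0$.
\end{theorem}

The last assertion is the admissibility condition \cite[(34)]{cyk}, now on the
whole time axis. Since $H^1$ embeds in $L^\infty$, small $\varepsilon$ keeps
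flow and velocity within their pointwise limits.

\section{Closed-loop stability in $H^1$}
\label{sec:stability}

Let $I=[-L/r,L]$. For $\phi\in L^2(I)$, define $P\phi=(v,w)$ by
\begin{equation}\label{eq:P}
\begin{aligned}
 w(x)&=\phi(-x/r),\\
 k_1v(x)&=\phi(x)-\int_0^La(y)\,\phi(x-y/r)\,dy\\
 &\quad-k_1\int_0^xc(y)\,\phi(x-y-y/r)\,dy.
\end{aligned}
\end{equation}
One finds this formula by thinking of $\phi(s)$ as the inlet value $w(0,t+s)$,
solving \eqref{eq:in} for $v(0,\cdot)$, and following the characteristics of
\eqref{eq:pde}.

On $[0,L]^2$, define the bounded functions
\begin{align*}
 C(x,y)=\frac{\mathbf 1_{\{y\le x\}}}{1+r}\,
 c\Big(\frac{y+rx}{1+r}\Big),\qquad B=A+k_1C,
\end{align*}
and put $b(x)=rB(x,0)$. For a kernel $G(x,y)$, write
$(Gw)(x)=\int_0^LG(x,y)w(y)\,dy$, and let $f*G$ denote convolution in $x$ for
fixed $y$. By Fubini's theorem, $(f*G)w=f*(Gw)$.

\begin{lemma}\label{lem:P}
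The map $P$ is an isomorphism from $L^2(I)$ onto $L^2(0,L)^2$, and from
$H^1(I)$ onto $X$. Moreover,
\begin{align}
 DP\phi=P\phi' \quad\text{for all }\phi\in H^1(I). \label{eq:intertwine}
\end{align}
\end{lemma}

\begin{proof}
Taking the argument of $\phi$ as the variable of integration turns the two
integrals in \eqref{eq:P} into
\begin{align*}
 &\int_{-L/r}^x r\,a\big(r(x-s)\big)\phi(s)\,ds,\\
 &\int_{-x/r}^x\frac{r}{1+r}\,c\Big(\frac{r(x-s)}{1+r}\Big)\phi(s)\,ds.
\end{align*}
Split both at $s=0$. On the negative parts put $s=-y/r$, so that
$\phi(s)=w(y)$. The second equation of \eqref{eq:P} becomes
\begin{align}
 (\delta-b)*\phi=k_1v+Bw\quad\text{on }[0,L], \label{eq:renewal}
\end{align}
which holds at every point if $\phi$ is continuous. Thus $w$ determines $\phi$
on $[-L/r,0]$, and then \eqref{eq:renewal} and \eqref{eq:neumann} determine it
on $[0,L]$, for any $(v,w)\in L^2(0,L)^2$. All these operations are bounded in
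$L^2$, which proves the first claim.

Next, differentiate \eqref{eq:P} for $\phi\in C^1(I)$. The upper limit of the
last integral contributes $-k_1c(x)w(x)$, and every other derivative falls on
$\phi$. This gives \eqref{eq:intertwine}. Since
$\norm{u}_{L^2}+\norm{Du}_{L^2}$ is equivalent to $\norm{u}_{H^1}$, the first
claim shows that $\norm{P\phi}_{H^1}$ is equivalent to $\norm{\phi}_{H^1}$.
Both facts extend to $H^1(I)$ by density. Setting $x=0$ in \eqref{eq:P} gives
$P\phi\in X$.

Finally, let $u=(v,w)\in X$. Choose $\phi\in H^1(I)$ with $\phi'=P^{-1}Du$ and
$\phi(0)=w(0)$. Then $(\hat v,\hat w)=u-P\phi$ lies in $X$, is annihilated by
$D$, and has $\hat w(0)=0$. Hence $\hat w=0$ and $\hat v$ is constant. The
inlet condition gives $k_1\hat v=0$, so $u=P\phi$.
\end{proof}

The next lemma, proved in Section~\ref{sec:kernel}, says that the feedback
prescribes the endpoint value of $\phi$.

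\begin{lemma}\label{lem:U}
Equations \eqref{eq:kernels}, \eqref{eq:n} have unique bounded Borel solutions.
If $(v,w)=P\phi$ with $\phi\in H^1(I)$, then the outlet condition
\eqref{eq:out} with the feedback \eqref{eq:U} is equivalent to
$\phi(L)=k_1\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi_0=P^{-1}(v_0,w_0)$. By the two lemmas, $u(\cdot,t)=P\phi(\cdot,t)$ is
a closed-loop solution exactly when $\phi$ has the same regularity on $I$ and
\begin{align*}
 \partial_t\phi=\partial_x\phi,\quad
 \phi(L,t)=k_1\alpha(t),\quad \phi(\cdot,0)=\phi_0.
\end{align*}
The choice of $\alpha(0)$ gives $k_1\alpha(t)=\phi_0(L)e^{-k_3t}$. The only
possible solution of this transport problem is $\phi(x,t)=h(x+t)$, where
\begin{align*}
 h(s)=\begin{cases}\phi_0(s), & s\in I,\\
 \phi_0(L)e^{-k_3(s-L)}, & s\ge L.\end{cases}
\end{align*}
The two pieces agree at $L$. Hence $h\in H^1(-L/r,\infty)$, and its translates
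have the required regularity. Since $H^1(I)$ embeds in $C(I)$, we have
$\norm{h}_{H^1}\le K\norm{\phi_0}_{H^1}$ with $K$ depending only on $I$ and
$k_3$.

Let $T=L+L/r$. For $t\le T$ we have
$\norm{\phi(\cdot,t)}_{H^1}\le\norm{h}_{H^1}$, and for $t\ge T$ we have
$\phi(\cdot,t)=e^{-k_3(t-T)}\phi(\cdot,T)$. In both cases,
\begin{align*}
 \norm{\phi(\cdot,t)}_{H^1}\le Ke^{-k_3(t-T)}\norm{\phi_0}_{H^1}.
\end{align*}
This gives \eqref{eq:decay} with $M=Ke^{k_3T}\norm{P}\,\norm{P^{-1}}$, the
operator norms being taken between $H^1(I)$ and $X$.
\end{proof}

\section{Solution of the kernel equations}
\label{sec:kernel}

We first solve for the kernels and then substitute them into the feedback.

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Equation \eqref{eq:n} says that
\begin{align}
 (\delta-n)*(\delta-a_0)=\delta, \label{eq:id1}
\end{align}
so it has a unique solution by \eqref{eq:neumann}.

The first line of \eqref{eq:kernels} says that $k(x,y)=\kappa(x-y)$, where
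$\kappa=k_1r\,g(\cdot,0)$. To integrate the other lines, set $g=0$ for $y>L$,
where $a$ also vanishes. Follow the characteristic $(s,Y)$ with
$Y=y+r(x-s)$, from $s=0$ to $s=x$. Along it, $g$ starts at zero and receives
three contributions.
\begin{enumerate}
\item The source $r\,l(s,0)a(Y)=k_1^{-1}\kappa(s)A(x-s,y)$ integrates to
$k_1^{-1}(\kappa*A)(x,y)$.
\item If $y\le x$, the line meets the diagonal at $s=(y+rx)/(1+r)$, where $g$
jumps by $-C(x,y)$.
\item After this crossing there is the additional source $c(Y)\kappa(s-Y)$.
Put $\sigma=s-Y\in[0,x-y]$. Then $ds=d\sigma/(1+r)$ and
$Y=(y+r(x-\sigma))/(1+r)$, so this source integrates to $(\kappa*C)(x,y)$.
\end{enumerate}
For $y>x$ the last two expressions vanish, as they should. Hence the remaining
lines of \eqref{eq:kernels} say that $g=-C+k_1^{-1}\kappa*B$, or equivalently
\begin{align}
 A-k_1g=(\delta-\kappa)*B. \label{eq:id2}
\end{align}
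By \eqref{eq:id2} at $y=0$, the condition $\kappa=k_1r\,g(\cdot,0)$ becomes
$a_0-\kappa=(\delta-\kappa)*b$, that is,
\begin{align}
 (\delta-\kappa)*(\delta-b)=\delta-a_0. \label{eq:id3}
\end{align}
By \eqref{eq:neumann}, exactly one bounded $\kappa$ satisfies \eqref{eq:id3},
and \eqref{eq:id2} then gives $g$. The diagonal values of $m$ are fixed by the
jump condition. This proves existence and uniqueness.

Now let $(v,w)=P\phi$ with $\phi\in H^1(I)$, and set
\begin{align*}
 \xi=(\delta-n)*\big[k_1(\delta-\kappa)*v+(A-k_1g)w\big].
\end{align*}
In convolution notation, the definitions of the gains read
\begin{align*}
 F_v(y)&=(\kappa+n-n*\kappa)(L-y),\\
 A(L,y)-k_1F_w(y)&=\big[(\delta-n)*(A-k_1g)\big](L,y).
\end{align*}
Therefore
\begin{align*}
 \xi(L)=k_1v(L)-k_1\int_0^L(F_vv+F_ww)\,dy+(Aw)(L),
\end{align*}
so \eqref{eq:out} with \eqref{eq:U} is the condition $\xi(L)=k_1\alpha$.
Applying \eqref{eq:id2}, \eqref{eq:renewal}, \eqref{eq:id3}, and
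\eqref{eq:id1} in turn, we obtain at every point of $[0,L]$
\begin{equation}\label{eq:cancel}
\begin{aligned}
 \xi&=(\delta-n)*(\delta-\kappa)*(k_1v+Bw)\\
 &=(\delta-n)*(\delta-\kappa)*(\delta-b)*\phi\\
 &=(\delta-n)*(\delta-a_0)*\phi=\phi.
\end{aligned}
\end{equation}
In particular, $\xi(L)=\phi(L)$.
\end{proof}

The function $\xi$ is the composite of the three transformations of
\cite{cyk}. Their final target states $w$ and $\xi$ are thus the two halves of
$\phi$.

\begin{remark}[The corrections are needed]\label{rem:slips}
Only the last equality in \eqref{eq:cancel} uses the equation for $n$. For an
arbitrary bounded $n$, define $\theta$ by
$\delta-\theta=(\delta-n)*(\delta-a_0)$. The outlet condition is then
$\phi(L)-(\theta*\phi)(L)=k_1\alpha$. If $\int_0^L\theta\,dx>1$, there is
$\lambda>0$ with $\int_0^L\theta(x)e^{-\lambda x}dx=1$. Applying $P$ to
$e^{\lambda(x+t)}$ then gives a growing closed-loop solution with
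$\alpha\equiv0$.

Take $L=1$ and $a\equiv2$, with any $c$. For $r=1$ the missing factor plays no
role, and the printed equation gives $n=-2e^{-2x}$. Then $\theta=4(1-e^{-2x})$,
whose integral is $2+2e^{-2}>1$. For $r=2$, suppose that only the sign is
repaired. Then $\delta-n=(\delta-\check a)^{-1}$ and $a_0=2\check a$, where
$\check a=2\cdot\mathbf 1_{[0,1/2]}$. Hence
$\theta=\sum_{j\ge1}\check a^{*j}$, whose integral again exceeds $1$.
\end{remark}

\section{Conclusion}

We have proved the $H^1$ stabilization theorem of \cite{cyk}, with the kernel
equation corrected as in \eqref{eq:n}, by showing that the closed loop is a
shift of one scalar function. Lemma~\ref{lem:P} replaces the three target
systems and their norm equivalences. The explicit solution $h(x+t)$ replaces
the Lyapunov analysis. It also accounts for the dynamic extension and settles
existence and uniqueness.

Like the original theorem, the result concerns the linearized model and a known
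routing gain. Formula \eqref{eq:P} is explicit because $v$ does not enter the
equation for $w$ and because $k_1\ne0$. Unknown routing gains and the nonlinear
ARZ model would require further arguments.

\end{document}
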